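# The Complexity Threshold of a DC Model for Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider the denoising model that combines a quadratic fidelity term of weight $\mu$ with a concave penalty $\phi$ of the discrete gradient norm, a standard application of *Difference of Convex* (DC) programming. The penalty is assumed analytic, efficiently computable and of negative second derivative, with slope decreasing from one to zero and largest concavity $a=-\phi''(0)$ at the origin. This covers the logarithmic, rational, arctangent and exponential penalties. The model is known to be convex when $\mu\ge 8a$. We prove that global minimization is NP-hard for every fixed rational $0<\mu<8a$, although the only input is an image with grey levels in a finite set determined by $\phi$ and $\mu$. For images of $n$ pixels, it is NP-hard to estimate the optimal value within $n^{1-\delta}$, for any fixed $\delta>0$, and to come within a certain constant mean squared error of a global minimizer. In contrast, for bounded grey levels and fixed $\varepsilon>0$, a value within $\varepsilon n$ of the optimum is attainable in linear time.

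**Keywords** DC programming · Nonconvex total variation · Computational complexity

**Mathematics Subject Classification (2010)** 68Q17 · 68U10 · 90C26 · 90C60

## 1 Introduction

This work studies the cost of solving globally the nonsmooth problem

$$\bar f:=\min_{x\in\mathbb R^n} f(x),\qquad\text{with}\quad f(x):=\frac\mu2\|x-b\|^2+\sum_p\phi(\|(\nabla x)_p\|),\tag{1}$$

where $b$ is a corrupted image, $\mu>0$, $(\nabla x)_p$ is the discrete gradient at pixel $p$, and $\phi$ is concave and increasing with $\phi'(0)=1$. Concave penalties are used because they preserve edges better than the total variation $TV(x)=\sum_p\|(\nabla x)_p\|$ does [15].

Such models are commonly treated by DC algorithms [8, 14, 21]. De Oliveira and Tcheou [8] choose $\rho>0$ and write $f=f_1-f_2$, with

$$f_1(x)=\frac{\mu+\rho}2\|x-b\|^2+TV(x),\qquad f_2(x)=\frac\rho2\|x-b\|^2+TV(x)-\sum_p\phi(\|(\nabla x)_p\|).\tag{2}$$

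They add an inertial force to the DC algorithm in order to favour d(irectional)-stationary points, and they observe lower function values on (1). For the penalties considered here, however, every critical point of (2) is already d-stationary (Proposition 1). The improvement is therefore a gain in global quality, which raises the following question. *For which values of $\mu$ can an efficient method find the image that (1) defines, or at least approach it in mean squared error?*

One answer is classical. If $\phi''\ge-a$ and $\mu\ge8a$, then $f$ is convex. Conditions of this type underlie graduated nonconvexity [5] and the convex-nonconvex models of [12, 17]. One could hope that tractability extends further. When $\mu$ is slightly below $8a$, only nearly checkerboard perturbations spread over many pixels have negative curvature. Moreover, the grid, the weights and the penalty are all fixed.

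The hardness results that we know of use much more freedom. Chen et al. [7] prove strong inapproximability for regression with concave penalties, where the design matrix belongs to the input. Alexeev and Ward [1] treat a Mumford–Shah penalty with an arbitrary linear operator. The results on discrete energies in [3, 6, 13] let the input specify the graph, the couplings or general data terms. None of them applies to (1) or locates a threshold in $\mu$.

We show that, for the penalties of Assumption A1 below, tractability ends exactly at $8a$. For each fixed rational $\mu\in(0,8a)$, problem (1) is NP-hard on images with a fixed finite set of grey levels. Even a constant mean squared error from the set of minimizers is out of reach, unless P = NP. Yet, for bounded grey levels, the optimal value per pixel can be approximated to any fixed accuracy in linear time. These are worst-case statements, and the grey levels and the error constant depend on $\phi$ and $\mu$.

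The proof amplifies an arbitrarily weak loss of convexity. We first find a small patch with two optimal restorations that differ at its boundary. From it we build a texture with two preferred grey levels, and we show that large textured regions behave as single bits. Concavity of $\phi$ then makes adjacent bits repel each other. This leads to the encoding of planar independent sets used by Barahona [3] for Ising models.

Section 2 fixes the assumptions and treats the convex range. Section 3 constructs the hard images, and Section 4 proves the complexity results. Section 5 returns to the inertial DC algorithm, and Section 6 contains some final comments.

## 2 Notation, Assumptions and Illustrative Examples

An image has $n=n_1n_2$ pixels $p\in\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. We set
$$(\nabla x)_p=(x_{p+e_1}-x_p,\;x_{p+e_2}-x_p),$$
where a difference that would leave the image is replaced by zero. The *stencil* $T_p$ *anchored* at $p$ consists of the pixels among $p,\,p+e_1,\,p+e_2$, and its *term* is $\phi(\|(\nabla x)_p\|)$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1_I$ is the 0–1 vector of a set $I$, and $\alpha(G)$ is the independence number of a graph $G$. NP-hardness refers to polynomial-time Turing reductions.

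**Assumption A1.** *The function $\phi$ is real analytic on an open interval containing $[0,\infty)$, and*
$$\phi(0)=0,\quad\phi'(0)=1,\quad\lim_{r\to\infty}\phi'(r)=0,\quad -a=\phi''(0)\le\phi''(r)<0\quad\text{for all } r\ge0.$$
*At rational $r\ge 0$, it can be evaluated to accuracy $\eta$ in time polynomial in $\log(1/\eta)$ and the encoding length of $r$.*

This assumption is in force throughout.

*Example 1* (The usual penalties.) The four penalties of [8, Table 2] have derivatives
$$\frac1{1+ar},\qquad\frac1{(1+ar/2)^2},\qquad\frac1{1+ar+a^2r^2},\qquad e^{-ar}.$$
They satisfy A1 for every rational $a>0$. For the third one, $\phi''\ge-a$ follows from $(1+s+s^2)^2\ge1+2s$ for $s\ge0$.

*Example 2* (Repulsion across a jump.) Two flat regions are separated by a jump of height $r$. Each may be raised by $\Delta\in(0,r)$, as recorded by $s,s'\in\{0,1\}$. The cost per unit length, $\phi(r+\Delta(s-s'))$, equals an affine function of $(s,s')$ plus
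$$[\,2\phi(r)-\phi(r+\Delta)-\phi(r-\Delta)\,]\,ss'.\tag{3}$$
The coefficient is positive, so raising both regions is penalized.

**Lemma 1** *Any sum of terms of distinct stencils is $4$-Lipschitz for the $\ell_1$ norm. It is $4\phi'(r)$-Lipschitz on any set where the gradients involved have norm at least $r$. Every minimizer of $\frac\mu2\|x-b\|^2$ plus such a sum satisfies $\|x-b\|_\infty\le4/\mu$.*

*Proof* The first two claims follow from $\sum_p\|(\nabla z)_p\|\le4\|z\|_1$ and the monotonicity of $\phi'$. For the third, vary one coordinate of a minimizer. □

Recall that $x$ is *critical* if $\partial f_1(x)\cap\partial f_2(x)\ne\emptyset$, and *d-stationary* if $\partial f_2(x)\subset\partial f_1(x)$. The next facts are essentially known [12, 17, 20].

**Proposition 1** *The function $f_2$ in (2) is convex and differentiable, so all critical points are d-stationary. If $\mu\ge8a$, then $f$ is strongly convex with modulus $8a/n$.*

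*Proof* The function $\chi(v)=\|v\|-\phi(\|v\|)$ is $C^1$ on $\mathbb R^2$. At $\|v\|=r>0$ its Hessian has eigenvalues $-\phi''(r)$ and $(1-\phi'(r))/r$, both in $(0,a]$. Hence $\chi$ and $\frac a2\|\cdot\|^2-\chi$ are convex. This proves the first claim and shows that $f-\frac12(\mu-a\|\nabla\|^2)\|\cdot\|^2$ is convex. Finally,
$$\|\nabla\|^2=4\cos^2\frac{\pi}{2n_1}+4\cos^2\frac{\pi}{2n_2}\le8-\frac4{n_1^2}-\frac4{n_2^2}\le8-\frac8n.\qquad\square$$

For rational $\mu\ge8a$, the ellipsoid method [11] therefore computes both $\bar f$ and the minimizer to accuracy $\eta$, in time polynomial in the input length and $\log(1/\eta)$.

We will use three published results.

- **(F1)** Computing $\alpha(G)$ is NP-hard for planar graphs of maximum degree at most three [10].
- **(F2)** Such a graph can be drawn, in polynomial time, in a grid of polynomial size. Vertices are distinct lattice points, and edges are lattice paths that meet each other and the vertices only at their ends [18, 19].
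- **(F3)** If $g\ge0$ is continuous and subanalytic on a compact interval and has a zero, then $g\ge c_1\operatorname{dist}(\cdot,g^{-1}(0))^\nu$ for some $c_1>0$ and $\nu\ge2$. This is the Łojasiewicz inequality [4, Theorem 6.4].

## 3 A Pattern for Building Hard Images

From here until Theorem 1, $\mu\in(0,8a)$ is a fixed rational number. All constants, including those in $O(\cdot)$, depend only on $\phi$ and $\mu$.

### 3.1 A Patch with Two Restorations

Fix a positive integer $m$ with $\mu(m+2)<8am$. The *patch* $P$ is the union of the stencils anchored in $\{1,\dots,m\}^2$. It has $m^2+2m$ pixels and contains no other stencil. Let $o=(1,1)$ and, for $z,\beta\in\mathbb R^P$, put
$$E(z;\beta)=\frac\mu2\|z-\beta\|^2+\sum_{T_p\subset P}\phi(\|(\nabla z)_p\|).$$
Nonconvexity yields data with two minimizers, but these might differ only deep inside the patch, where the rest of the image cannot detect it. The following lemma removes this obstacle.

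**Lemma 2** *For some $\beta^0$, the function $E(\cdot;\beta^0)$ has two global minimizers with different values at $o$.*

*Proof* Let $Z\subset\mathbb R^P$ be the subspace of vectors of mean zero. Then $V(z)=\sum_{T_p\subset P}\|(\nabla z)_p\|$ is a norm on $Z$. Let $V^\circ$ be its dual norm on $Z$. For $y\in Z$, set $F_y(z)=E(z;0)-\langle y,z\rangle$, which differs from $E(z;y/\mu)$ by a constant. Its minimizers lie in $Z$, because subtracting a nonzero mean lowers $F_y$. Define
$$U=\{y\in Z:V^\circ(y)<1\},\qquad K=\{y\in Z:F_y\ge0\text{ on }\mathbb R^P\}.$$
The set $K$ is closed and convex and contains $0$. It consists of those $y$ for which $0$ minimizes $F_y$.

*Claim.* If $y^0\in K\cap U$ and $y^1\in U\setminus K$, then there are $y\in K\cap[y^0,y^1]$ and $u\in Z\setminus\{0\}$ with $F_y(u)=0$.

Indeed, let $y$ be the last point of the segment that lies in $K$, and let $\lambda<1$ bound $V^\circ$ on the segment. Take $y'$ beyond $y$ and a minimizer $u'$ of $F_{y'}$. Since $\phi(r)\ge r-ar^2/2$,
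$$0>F_{y'}(u')\ge(1-\lambda)V(u')-4a\|u'\|^2.$$
Thus $u'$ stays away from $0$. It is also bounded, as $\frac\mu2\|u'\|^2\le\langle y',u'\rangle$. A cluster point $u$ of $u'$, as $y'\to y$, satisfies $F_y(u)\le0$. This proves the claim.

Let $h$ be the $\pm1$ checkerboard on $P$ minus its mean. Choose $\bar y\in Z$ with $V^\circ(\bar y)=1$ and $\langle\bar y,h\rangle=V(h)$. Every gradient of $h$ has norm $\sqrt8$, and $\|h\|^2\le m^2+2m$. Hence
$$F_{\bar y}(th)=\tfrac{t^2}{2}\left(\mu\|h\|^2-8am^2\right)+o(t^2)<0$$
for small $t>0$. So $\bar y\notin K$, and $\theta\bar y\in U\setminus K$ for $\theta<1$ close to one. The claim, with $y^0=0$, gives $y\in K\cap U$ for which $0$ and some $u\neq0$ both minimize $F_y$. If $u_o\ne0$, we are done.

Suppose that $u_o=0$. Let $I=\{p:u_p=0\}$, a proper subset of $P$ containing $o$. Let $d=\mathbf 1_{\{o\}}-\mathbf 1_P/|P|$, so that $d\in Z$ and $\langle d,z\rangle=z_o$ on $Z$. The gradient of $u$ is nonzero on every stencil on which $\mathbf 1_I$ is not constant. Therefore $s\mapsto F_y(u+s\mathbf 1_I)$ is differentiable at $0$, and its derivative there vanishes. For $t>0$ it follows that
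$$F_{y+td}(u)=0,\qquad \frac{\partial}{\partial s}F_{y+td}(u+s\mathbf 1_I)\Big|_{s=0}=-t\Big(1-\frac{|I|}{|P|}\Big)<0.$$
Thus $y+td\notin K$. Fix $t>0$ with $y+td\in U$, and then $\theta\in(0,1)$ with $\theta y+td\in U\setminus K$.

Apply the claim to the segment from $\theta y$ to $\theta y+td$. It gives $y'=\theta y+t'd\in K$ and $u'\in Z\setminus\{0\}$ with
$$0=F_{y'}(u')=\theta F_y(u')+(1-\theta)F_0(u')-t'u'_o.$$
Here $F_y(u')\ge0$ and $F_0(u')>0$, so $u'_o\ne0$. Take $\beta^0=y'/\mu$. □

### 3.2 A Cell with Two Preferred Grey Levels

The *cell* is the square $\{-2,\dots,m+4\}^2$, of side $\ell=m+7$. Its *moat* is
$$W=\{0,\dots,m+2\}^2\setminus\big(P\cup\{(0,1),(0,2)\}\big).$$
The set $P\cup W$ is its *core*, and the remaining pixels form its *frame* $\Gamma$.

```
. . . . . . . . . .
. . . . . . . . . .
. . W W W W W W . .
. . W P P P W W . .
. . W P P P P W . .
. . . P P P P W . .
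. . . o P P P W . .
. . W W W W W W . .
. . . . . . . . . .
. . . . . . . . . .
```
**Fig. 1** The cell for $m=3$. Dots are frame pixels, and $o$ belongs to $P$

The following properties are immediate from the definitions.

- **(G1)** Every stencil that meets the core lies in the cell.
- **(G2)** The only stencil that meets both $P$ and $\Gamma$ and misses $W$ is $\{(0,1),o,(0,2)\}$.
- **(G3)** The stencils contained in $\Gamma$ are connected through shared pixels, and they cover $\Gamma$ except for its upper right corner.

Set $B=\|\beta^0\|_\infty+2+5/\mu$ and $\kappa=\mu|\Gamma|$. Fix an integer $R\ge4B$ so large that
$$\epsilon:=\phi'(R/2)\le\min\Big\{\frac\mu4,\ \frac{\phi'(3B)}{(264+8\mu)|\Gamma|}\Big\}.\tag{4}$$
Given an integer $H\ge2R$, the *base* equals $0$ on $\Gamma$, $R$ on $P$ and $H$ on $W$. We consider images of the form base plus *offset* $z$, with $\|z\|_\infty\le B$. A stencil is *steep* if the base is not constant on it. Its gradient then has norm at least $R-2B\ge R/2$. By Lemma 1, any sum of steep terms is $4\epsilon$-Lipschitz for the $\ell_1$ norm.

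Given $\beta\in\mathbb R^P$, the *core cost* is $\frac\mu2\|z_P-\beta\|^2+\frac\mu2\|z_W\|^2$ plus the terms of the stencils that meet the core. For $\xi\in[-B,B]$, let $w(\xi)$ be its minimum over the offsets equal to $\xi$ on $\Gamma$. Then
$$g_t(\xi)=\frac\kappa2(\xi-t)^2+w(\xi)$$
is the least cost of a cell whose frame has data $t$ and is restored to the constant $\xi$.

**Lemma 3** *There are a rational $\beta$ with $\|\beta\|_\infty\le B-4/\mu$, an integer $H\ge2R$ and $t^*\in[-1,1]$ such that $g_{t^*}$ has at least two minimizers on $[-B,B]$.*

*Proof* We use the following observation twice. If every member of a jointly continuous one-parameter family of functions on a compact interval has a unique minimizer, then this minimizer varies continuously and cannot skip a value.

Let $e(s)$ be the minimum of $E(z;\beta^0)$ subject to $\|z\|_\infty\le B$ and $z_o=s$. By Lemmas 1 and 2, $e$ has two minimizers $s_0<s_1$. For $\tau\in[0,1]$ consider
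$$e(s)+\phi(R+s)-\tau s.$$
Since $0<\phi'(R+s)<1$, its minimizers are at most $s_0$ when $\tau=0$ and at least $s_1$ when $\tau=1$. By strict concavity of $\phi$, they never lie in $(s_0,s_1)$. Hence some $\tau$ gives two minimizers $s_0'<s_1'$.

Put $\beta=\beta^0+(\tau/\mu)\mathbf 1_{\{o\}}$ and
$$w_\infty(\xi)=\min_{\|z\|_\infty\le B}\ E(z;\beta)+\phi(R+z_o-\xi).$$
At $\xi=0$ this minimum is attained both with $z_o=s_0'$ and with $z_o=s_1'$. Use the first solution at $\xi=\eta>0$ and the second at $\xi=-\eta$. Concavity gives
$$w_\infty(\eta)+w_\infty(-\eta)-2w_\infty(0)\le-\eta\,[\phi'(R+s_0')-\phi'(R+s_1')].$$
Fix $\eta\in(0,1)$ for which the left side is less than $-\kappa\eta^2$. This strict inequality persists when $\beta$ is replaced by a nearby rational vector, which we may take with $\|\beta\|_\infty\le B-4/\mu$.

Now let $H\to\infty$. A stencil meeting both $W$ and its complement has gradient norm at least $H-R-2B$, so the oscillation of its term over all offsets tends to zero. The other contributions involving $W$ depend only on $z_W$, are nonnegative, and vanish at $z_W=0$. By (G2), the oscillation of $w-w_\infty$ tends to zero. For large $H$ we thus have
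$$g_t(\eta)+g_t(-\eta)-2g_t(0)=\kappa\eta^2+w(\eta)+w(-\eta)-2w(0)<0\qquad\text{for all }t.$$
Consequently, $0$ never minimizes $g_t$.

The core cost involves frame pixels only through steep stencils, so $w$ has Lipschitz constant at most $4\epsilon|\Gamma|\le\kappa$. Every minimizer of $g_t$ is therefore within distance one of $t$. It is negative for $t=-1$ and positive for $t=1$, and the initial observation provides $t^*$. □

Fix these $\beta$, $H$ and $t^*$. Let $g=g_{t^*}-\min g_{t^*}$, let $\xi^-<\xi^+$ be its smallest and largest zeros, and set $\Delta=\xi^+-\xi^-$.

**Lemma 4** *There are $c_1>0$ and $\nu\ge2$ such that*
$$g(\xi)\ge c_1\operatorname{dist}(\xi,[\xi^-,\xi^+])^\nu\qquad\text{on }[-B,B].\tag{5}$$
*Moreover, $t^*$, $\xi^\pm$ and the values of $w$ can be computed to accuracy $\eta$ in time polynomial in $1/\eta$.*

*Proof* By A1, the core cost is continuous and subanalytic on a compact box. Partial minimization over a box preserves both properties [4], so (F3) gives (5).

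The core cost is a Lipschitz function of a fixed number of bounded variables. A grid search thus gives, in polynomial time, a piecewise linear function within $\eta$ of $g_0$. Its convex envelope is within $\eta$ of that of $g_0$, which has slope $\kappa t^*$ on $[\xi^-,\xi^+]$. A difference quotient between two fixed rational points of this interval yields $t^*$ up to $O(\eta)$.

We then obtain a piecewise linear $\tilde g$ with $|\tilde g-g|\le C\eta$, for a constant $C$. The set $\{\tilde g\le C\eta\}$ contains $\xi^\pm$ and, by (5), lies within $O(\eta^{1/\nu})$ of $[\xi^-,\xi^+]$. Its smallest and largest points approximate $\xi^\pm$ to that accuracy. □

### 3.3 Assembling the Image

A *layout* is a square made of $S$ unit squares, partitioned into rectangles called *regions*, some of which are *marked*. Each region $Q$ is a union of $|Q|$ unit squares and has aspect ratio at most two. We write $Q\sim Q'$ when two regions share a boundary of length $\lambda_{QQ'}\ge1$. This adjacency relation is planar. Its restriction to the marked regions is the *graph of the layout*.

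Fix rationals $t^-<t^*<t^+$ with $t^+-t^-\le\epsilon$, and a rational $J$ with
$$0<2J\le\ell\min_{1\le i\le5}\,[\,2\phi(iR)-\phi(iR+\Delta)-\phi(iR-\Delta)\,].\tag{6}$$

---
**Algorithm 1** The image of a layout at resolution $N$

1. Colour the regions with levels $L_Q\in\{R,2R,\dots,6R\}$ so that adjacent regions have different levels.
2. Replace every unit square by $N\times N$ cells. Number the $M_Q=|Q|N^2$ cells of each region $Q$ so that consecutive cells share a side.
3. For each $Q$ define, with $+J$ if $Q$ is marked and $-J$ otherwise,
$$c_Q=\pm J+\ell\sum_{Q'\sim Q}\lambda_{QQ'}\big[\phi(|L_Q-L_{Q'}+\Delta|)-\phi(|L_Q-L_{Q'}|)\big].$$
Compute an integer $k_Q$ within distance one of
$$\frac{M_Q(t^*-t^-)+Nc_Q/(\kappa\Delta)}{t^+-t^-}.$$
4. For cell $j$ of $Q$, set $t_j=t^+$ if $\lfloor jk_Q/M_Q\rfloor>\lfloor(j-1)k_Q/M_Q\rfloor$, and $t_j=t^-$ otherwise.
5. In that cell, let $b$ equal $L_Q+t_j$ on the frame, $L_Q+R+\beta$ on the patch, and $L_Q+H$ on the moat.

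---

Step 1 is the greedy six-colouring of a planar graph. Since $c_Q=O(|Q|)$, we have $0\le k_Q\le M_Q$ once $N$ is at least a constant $N_0$. By Lemma 4, the algorithm runs in time polynomial in $S$ and $N$. Its output has $n=SN^2\ell^2$ pixels. Its grey levels lie in a finite set $\mathcal G$ of positive rationals that depends on neither the layout nor $N$.

Step 4 uses two grey levels to imitate a finely tuned one. If $t_Q$ is the mean of the $t_j$ over $Q$, then
$$\Big|\sum_{i\le j}(t_i-t_Q)\Big|\le\epsilon\quad\text{for all }j,\qquad M_Q\,\kappa\Delta\,(t_Q-t^*)=Nc_Q+O(1).\tag{7}$$

## 4 Complexity Analysis

Let $b$ be produced by Algorithm 1 with $N\ge N_0$. Within region $Q$ we add $L_Q$ to the base of each cell, and we measure offsets $z$ from this new base. Stencils meeting two regions are then steep as well. Let $X$ be the set of images with $\|z\|_\infty\le B$. The offsets of $b$ are bounded by $B-4/\mu$, so Lemma 1 places every global minimizer in $X$.

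For a vector $\xi=(\xi_Q)$ with entries in $[-B,B]$, let $\hat f(\xi)$ be the minimum of $f$ over the images in $X$ whose offset equals $\xi_Q$ on all frames of $Q$, for every $Q$. For any image, let $\zeta_j$ be its mean offset on the frame of cell $j$. We first show that little is lost by describing each region with one number.

**Lemma 5** *Let $x\in X$. Choose a cell $k$ uniformly at random in each region $Q$, and set $\xi_Q=\zeta_k$. Then $\mathbb E\,\hat f(\xi)\le f(x)+BS$.*

*Proof* By (G1), every stencil is of exactly one of three kinds. A *core stencil* meets a core, a *border stencil* meets at least two regions, and a *frame stencil* lies in the frames of a single region.

Let $v_j$ be the sum of $\|(\nabla x)_p\|$ over the frame stencils anchored in cell $j$. Put $\omega_j=2v_j$, except that $\omega_j=2v_j+2B$ for the upper right cell of a region.

If cell $j$ has a right neighbour in its region, the frame stencil anchored at its pixel $(m+4,m+3)$ contains both its upper right corner and a frame pixel of that neighbour. The same holds for an upper neighbour, with $(m+3,m+4)$. Together with (G3), this gives $|z_p-\zeta_j|\le\omega_j$ on the frame of $j$. It also gives $|\zeta_j-\zeta_{j'}|\le\omega_j+\omega_{j'}$ for cells of one region that share a side. Summing over these pairs in $Q$, we obtain
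$$\mathcal V_Q:=\sum_{\{j,j'\}}|\zeta_j-\zeta_{j'}|\le4\Omega_Q,\qquad\text{where }\ \Omega_Q:=\sum_{j\in Q}\omega_j.$$

We also need a bound for the cells on the rim of $Q$. Suppose $Q$ has $N_1$ columns and $N_2$ rows of cells. For a cell $i$ in the first column, $|\zeta_i-\zeta_k|$ is at most the variation of $\zeta$ along the row of $i$ plus its variation along the column of $k$. Summing over $i$ and averaging over $k$ gives at most $\max\{1,N_2/N_1\}\mathcal V_Q\le2\mathcal V_Q$. The four sides together give
$$\mathbb E\sum_{i\text{ on the rim of }Q}|\zeta_i-\zeta_k|\le8\mathcal V_Q\le32\Omega_Q.\tag{8}$$

Let $x'$ be obtained from $x$ by setting the offset to $\zeta_j$ on each frame $j$. Let $x''$ be obtained from $x'$ by copying the chosen cell of each region, core included, onto all cells of that region. Then $x',x''\in X$ and $\hat f(\xi)\le f(x'')$. We compare $\mathbb Ef(x'')$ with $f(x)$ in three parts.

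*Frame stencils.* Their terms vanish at $x''$. At $x$ their gradients have norm at most $3B$. Those of $Q$ therefore contribute at least
$$\phi'(3B)\sum_{j\in Q}v_j=\phi'(3B)(\Omega_Q/2-B).$$

*Fidelity on the frames.* By Jensen's inequality, the contribution of $Q$ at $x$ is at least $\frac\kappa2\sum_j(\zeta_j-t_j)^2$. Its expected contribution at $x''$ equals this quantity plus $\kappa\sum_j(t_j-t_Q)\zeta_j$. Summation by parts and (7) bound the last expression by $\kappa\epsilon\mathcal V_Q\le4\mu|\Gamma|\epsilon\,\Omega_Q$.

*Core costs and border stencils.* From $x$ to $x'$, only steep terms among these change, and the increase is at most $4\epsilon|\Gamma|\sum_Q\Omega_Q$. From $x'$ to $x''$, the total core cost is unchanged in expectation, because all cores of a region carry the same data. Border stencils involve only frames of rim cells. By (8), their expected increase in this second step is at most $128\epsilon|\Gamma|\sum_Q\Omega_Q$.

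Adding these bounds and using (4),
$$\mathbb Ef(x'')-f(x)\le\sum_Q\Big[(132+4\mu)|\Gamma|\epsilon\,\Omega_Q-\phi'(3B)\Big(\frac{\Omega_Q}2-B\Big)\Big]\le BS.\qquad\square$$

Let $\Pi$ denote projection onto $[0,1]$, applied coordinatewise to vectors. Define
$$f_{\rm ref}=\hat f(\xi^-,\dots,\xi^-),\qquad \pi_Q(x)=\frac1{M_Q}\sum_{j\in Q}\Pi\Big(\frac{\zeta_j-\xi^-}\Delta\Big).$$

**Proposition 2** *There are constants $C>0$ and $\vartheta\in(0,1]$ such that the following holds for every layout, with graph $G'$, and every $N\ge N_0$.*

*(a) $\;|\bar f-f_{\rm ref}+JN\alpha(G')|\le CSN^{1-\vartheta}$.*

*(b) Suppose that $CSN^{-\vartheta}\le J/10$. Let $\bar x$ be a global minimizer and $Q$ a marked region. If $\pi_Q(\bar x)\ge1/4$, some maximum independent set of $G'$ contains $Q$. If $\pi_Q(\bar x)\le3/4$, some maximum independent set avoids $Q$.*

*Proof* Write $\xi_Q=\xi^-+\Delta s_Q$. When the frames are fixed, the cores can be optimized separately. Hence $\hat f(\xi)$ equals $\sum_Q\sum_{j\in Q}g_{t_j}(\xi_Q)$ plus the border terms. By (7),
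$$\sum_{j\in Q}[g_{t_j}(\xi_Q)-g_{t_j}(\xi^-)]=M_Q\,g(\xi_Q)-Nc_Qs_Q+O(1).$$
At most $S$ border stencils are anchored at the upper right pixel of a unit square. Every other one joins two regions $Q\sim Q'$ and has gradient norm $|L_Q-L_{Q'}+\xi_Q-\xi_{Q'}|$. Therefore
$$\hat f(\xi)=f_{\rm ref}+N^2\sum_Q|Q|\,g(\xi_Q)+N\Theta(s)+O(S),\tag{9}$$
where, summing over unordered adjacent pairs,
$$\Theta(s)=\ell\sum_{Q\sim Q'}\lambda_{QQ'}\big[\phi(|L_Q-L_{Q'}+\Delta(s_Q-s_{Q'})|)-\phi(|L_Q-L_{Q'}|)\big]-\sum_Qc_Qs_Q.$$
The expressions inside the absolute values never change sign, since $R>2B$. So $\Theta$ is concave. It is also $O(|Q|)$-Lipschitz in $s_Q$.

For a 0–1 vector $\sigma$, the definition of $c_Q$ together with (3) and (6) gives
$$\Theta(\sigma)=\sum_{Q\sim Q'}J_{QQ'}\sigma_Q\sigma_{Q'}-J\sum_{Q\text{ marked}}\sigma_Q+J\sum_{Q\text{ unmarked}}\sigma_Q,\qquad J_{QQ'}\ge2J.$$
Removing from the support of $\sigma$ an unmarked region, or one of two adjacent regions, lowers $\Theta$ by at least $J$. Thus $\Theta(\sigma)=-J\alpha(G')$ if the support is a maximum independent set of $G'$, and $\Theta(\sigma)\ge-J\alpha(G')+J$ otherwise. Since $g(\xi^\pm)=0$, equation (9) yields
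$$\bar f\le f_{\rm ref}-JN\alpha(G')+O(S).\tag{10}$$

For the lower bound, let $d_Q=\operatorname{dist}(\xi_Q,[\xi^-,\xi^+])$. By (5), there is a constant $C_1$ such that
$$N^2\sum_Q|Q|g(\xi_Q)+N\Theta(s)\ge N\Theta(\Pi s)+\sum_Q|Q|\,(c_1N^2d_Q^\nu-C_1Nd_Q).$$
Set $\vartheta=1/(\nu-1)$. A summand on the right is negative only if $d_Q\le(C_1/(c_1N))^\vartheta$. Hence
$$\hat f(\xi)\ge f_{\rm ref}+N\Theta(\Pi s)-O(SN^{1-\vartheta}).$$

Apply this to the random vector $\xi$ that Lemma 5 associates with a global minimizer $\bar x$. Given $\xi$, draw a 0–1 vector $\sigma$ with mean $\Pi s$. Concavity gives $\mathbb E\,\Theta(\Pi s)\ge\mathbb E\,\Theta(\sigma)$. Let $q$ be the probability that the support of $\sigma$ is not a maximum independent set of $G'$. Then
$$\bar f\ge f_{\rm ref}-JN\alpha(G')+JNq-O(SN^{1-\vartheta}).\tag{11}$$

Choose $C$ so that $CSN^{1-\vartheta}$ bounds the errors in both (10) and (11). This proves (a). Under the hypothesis of (b), the same two inequalities give $q\le1/5$. Since $\mathbb P(\sigma_Q=1)=\pi_Q(\bar x)$, item (b) follows. □

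We next realize planar graphs by layouts in which one chosen vertex fills much of the picture. Even subdivision of edges is a device of Poljak [16]. Enlarging one variable is a padding argument of the kind used to show that NP witnesses are hard to approximate [9].

**Lemma 6** *Given a planar graph $G$ of maximum degree at most three and a vertex $v$, one can construct in polynomial time a layout with graph $G'$, a marked region $Q_v$ and an integer $k_0$ such that:*

*(a) $|Q_v|\ge S/4$, and no marked region touches the outer boundary;*

*(b) $\alpha(G')=\alpha(G)+k_0$;*

*(c) if a maximum independent set of $G'$ contains (respectively, avoids) $Q_v$, then some maximum independent set of $G$ contains (respectively, avoids) $v$.*

*Proof* By (F2), draw $G$ inside $(-D,D)^2$ with $v$ at the origin, where $D$ is a polynomially bounded integer. Stretch the drawing by mapping each integer coordinate $i$ to $5i+5D\operatorname{sign}(i)$. Take the unit squares centred at the lattice points of $[-10D,10D]^2$. Those centred in $[-5D,5D]^2$ form $Q_v$, and every other square is a region by itself. Mark $Q_v$ and the squares whose centres lie on the drawing. Item (a) is clear.

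Distinct parallel lines of the stretched grid are at least five units apart, and $Q_v$ meets only the edges incident to $v$. The marked regions therefore form a subdivision of $G$ with at least four interior squares on each edge. Where their number is odd, merge two consecutive ones into a $1\times2$ region. Each edge $e$ now has an even number $2k_e$ of interior regions. Put $k_0=\sum_ek_e$.

Every independent set of $G$ extends to $G'$ with $k_e$ more vertices on each edge, so $\alpha(G')\ge\alpha(G)+k_0$. Conversely, let $I$ be independent in $G'$. It contains at most $k_e$ interior regions of $e$, and at most $k_e-1$ if it contains both ends of $e$. Restrict $I$ to the original vertices and, for each edge of the latter kind, delete an end other than $v$. The result is independent in $G$ and has at least $|I|-k_0$ elements. It contains $v$ exactly when $I$ contains $Q_v$. This proves (b) and (c). □

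**Theorem 1** *Assume A1 and fix a rational $\mu\in(0,8a)$. There are a finite set $\mathcal G$ of positive rationals and a constant $c>0$, depending only on $\phi$ and $\mu$, such that each of the following tasks is NP-hard for square images $b\in\mathcal G^n$:*

*(a) for any fixed $\delta\in(0,1)$, computing a number within $n^{1-\delta}$ of the optimal value of (1);*

*(b) computing an image $x$ such that $\frac1n\|x-\bar x\|^2\le c$ for some global minimizer $\bar x$ of (1).*

*Proof* By (F1), it suffices to compute $\alpha(G)$ for a planar graph $G$ of maximum degree at most three. Choose a vertex $v$ and take the layout of Lemma 6, with $S_0$ unit squares. Choose a polynomially bounded $N\ge N_0$ with $CS_0N^{-\vartheta}\le J/10$.

(a) Arrange $r\times r$ copies of the layout in a square and run Algorithm 1. The new graph consists of $r^2$ disjoint copies of $G'$, and $n=r^2S_0N^2\ell^2$. By Proposition 2(a),
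$$|\bar f-f_{\rm ref}+JNr^2\alpha(G')|\le JNr^2/10.$$
Since $\delta$ is fixed, a polynomially bounded $r$ ensures $n^{1-\delta}+1\le JNr^2/10$. By Lemma 4, we can compute $f_{\rm ref}$ within one in polynomial time. An estimate of $\bar f$ within $n^{1-\delta}$ then determines the integer $\alpha(G')$ within $1/5$. Rounding gives $\alpha(G')$, and hence $\alpha(G)$.

(b) Take $c=(\Delta/(16\ell))^2$ and run Algorithm 1 on a single copy of the layout. For $Q=Q_v$ we have $M_Q\ge n/(4\ell^2)$. If $x$ and $\bar x$ are as in (b), the Cauchy–Schwarz inequality gives
$$|\pi_Q(x)-\pi_Q(\bar x)|\le\frac{\|x-\bar x\|}{\Delta\sqrt{M_Q}}\le\frac{2\ell\sqrt c}{\Delta}=\frac18.$$
Compute $\pi_Q(x)$ within $1/8$.

If the computed number is at least $1/2$, then $\pi_Q(\bar x)\ge1/4$. By Proposition 2(b) and Lemma 6(c), some maximum independent set of $G$ contains $v$. Deleting $v$ and its neighbours then lowers $\alpha(G)$ by exactly one.

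Otherwise $\pi_Q(\bar x)\le3/4$, and the same results show that deleting $v$ leaves $\alpha(G)$ unchanged.

In both cases we obtain a smaller graph of the same class. Repeating the procedure at most once per vertex computes $\alpha(G)$. □

### 4.1 Approximating the Optimal Value

The error $n^{1-\delta}$ in Theorem 1(a) cannot be replaced by a fixed multiple of $n$, unless P = NP. This follows from the standard strip decomposition for planar problems [2].

**Proposition 3** *Assume A1, and fix rationals $\mu>0$ and $b_{\max}>0$. Given $b\in[0,b_{\max}]^n$ and an integer $k\ge2$, an image $x$ with $f(x)\le\bar f+C'n/k$ can be computed with $n\,k^{O(k)}$ arithmetic operations. Here $C'$ depends only on $\mu$ and $b_{\max}$.*

*Proof* Clipping to $[0,b_{\max}]$ does not increase $f$. On this cube, $f$ is $(4+\mu b_{\max})$-Lipschitz for the $\ell_1$ norm. Restricting the pixels to multiples of $b_{\max}/k$ therefore costs at most $(4+\mu b_{\max})b_{\max}n/k$.

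Discard the terms anchored in rows $k,2k,\dots$. There are at most $n/k$ of them, each with values in $[0,2b_{\max}]$. The remaining problem separates into strips of at most $k$ rows. Each strip is solved by dynamic programming along its columns, with at most $(k+1)^k$ states per column. Evaluating the terms to accuracy $1/k$ adds at most $2n/k$ to the error. □

Taking $k$ of order $\log n/\log\log n$ gives a polynomial-time method whose error per pixel tends to zero. For $0<\mu<8a$ and images in $\mathcal G^n$, Theorem 1(b) shows that the outputs of this method cannot always approach the set of minimizers in mean square, unless P = NP.

## 5 Application of Interest: The Inertial DC Algorithm

With exact subproblem solutions, the algorithm of [8] applied to (2) reads
$$x^{k+1}=\arg\min_x\ f_1(x)-\langle\nabla f_2(x^k)+\gamma(x^k-x^{k-1}),x\rangle,\qquad x^{-1}=x^0,\quad0\le\gamma<\rho/2.\tag{12}$$
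The function $f$ is coercive and $f_2$ is $\rho$-strongly convex. By [8, Lemma 2 and Theorem 1], the iterates are bounded, they satisfy $f(x^k)\le f(x^0)$, and all their cluster points are critical.

**Corollary 1** *Assume A1 and let $\mu>0$ be rational.*

*(a) If $\mu\ge8a$, then (12) converges to the unique global minimizer from every starting point.*

*(b) If $b\in[0,b_{\max}]^n$ and $x^0$ is computed as in Proposition 3, then every cluster point of (12) is d-stationary and satisfies the bound of that proposition.*

*(c) If $\mu<8a$ and P ≠ NP, then no deterministic polynomial-time procedure reaches the accuracy of Theorem 1(b) on all square images with grey levels in $\mathcal G$. This includes every such procedure built from (12) by choosing starting points, varying the inertia or restarting.*

*Proof* By Proposition 1, cluster points are d-stationary. In case (a), $f$ is strongly convex, so its minimizer is the only such point. Item (b) follows from $f(x^k)\le f(x^0)$, and (c) from Theorem 1. □

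The experiments tabulated in [8] use $a=4$ and $0.55\le\mu\le1.6$, far below the threshold $8a=32$.

The families in Example 1 satisfy $\phi_a(r)=\phi_1(ar)/a$. Problem (1) with data $(\mu,a,b)$ is therefore a rescaling of the problem with data $(\mu/a,1,ab)$. For each fixed rational ratio $\mu/a<8$, the hard images thus have grey levels in $[0,1]$ once $a$ is large enough. We do not claim this range of grey levels for $a=4$.

## 6 Concluding Remarks

Under A1, and unless P = NP, the convexity condition $\mu\ge8a$ is necessary as well as sufficient for solving (1) in polynomial time with a fixed rational $\mu$. Below the threshold, the optimal value per pixel can still be approximated efficiently for bounded grey levels, whereas the optimal image cannot.

We have not optimized the constant $c$ or the set $\mathcal G$. The hard images are designed, so the theorem says nothing about a typical image corrupted by Gaussian noise. The proof also uses that $\phi$ remains strictly concave at large arguments and is most concave at the origin. It therefore leaves open the corresponding question for the minimax concave and SCAD penalties.
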